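# A Short Convergence Proof for Nonlinear Factor Models with Unknown Monotone Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Gökhan, Etesami and Habibnia (2026) learn a low-rank matrix together with an unknown monotone link by projected block coordinate descent. Their main theorem states that a Lyapunov potential decays geometrically up to a bias term. We prove it from four short lemmas and the matrix Bernstein inequality, with sample size and step sizes of the same order and with better contraction and bias constants. The noisy case follows from the same computation. The original argument takes the iterates to stay in a ball around the truth. We remove this premise when the initial point lies in a smaller ball, and we show by an example that merely starting in the original ball is not enough.

## 1. Introduction

Large panels of ratings, returns or test scores can often be explained by a handful of latent variables. Factor models express this by treating the panel as a noisy copy of a low-rank matrix $X^*$. When responses are recorded on a distorted scale, it is more realistic to write $y_{ij}=\phi^*(X^*_{ij})+u_{ij}$ with an unknown increasing *link function* $\phi^*$. One must then learn both $X^*$ and $\phi^*$, often from a small fraction of the entries.

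Chao et al. (2026) place the link in a reproducing kernel Hilbert space (RKHS) and alternate projected gradient steps on the factors $Z$ and the link $\phi$. Their main result, Theorem 1, is the bound

$$\mathcal V_t\le\rho^t\,\mathcal V_0+C\sum_{i=0}^{t-1}\rho^{t-1-i}\chi^2(Z_i),\qquad 0<\rho<1.\tag{1}$$

Here $\mathcal V_t$ combines the errors of the two blocks, and $\chi(Z)$ is the bias of the best link for $Z$. Their proof passes through about twenty auxiliary statements and imports estimates from matrix completion. The purpose of this paper is to give a short, self-contained one.

## 2. Related Work

**Matrix Completion & Factorization.** The lifted parametrization, balancing penalty and row clipping used below follow Zheng and Lafferty (2016). Their analysis rests on a regularity condition in the sense of Candès et al. (2015). We reprove, in the form we need, four known devices:

- Tu et al. (2016) bound the distance between factors by the distance between their outer products.
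- Ge et al. (2017) organize the gradient around the full matrix residual, and use the penalty to reduce rectangular problems to symmetric ones.
- Concentration on the tangent space is due to Candès and Recht (2009). Its derivation from matrix Bernstein appears in Recht (2011).
- Chen and Li (2019) control sampled Hadamard products by one spectral norm; see also Bhojanapalli and Jain (2014).

**Nonlinear Factor Models.** Ganti et al. (2015) study matrix completion under an unknown monotone link. For a known link or loss, convergence results include Sankagiri et al. (2025), Cui and Xu (2026), and Huang and Gu (2026). The only earlier proof of (1) that we know is that of Chao et al. (2026). We keep their potential, their use of the mean value theorem, and the form of their recursion for the link error.

**Two-Timescale Methods.** Adding an inner tracking error to an outer value function is a standard technique in minimax and bilevel optimization (Lin et al., 2020; Chen et al., 2021). Proposition 1 uses it.

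**Our Contributions.** The proof is shorter for three reasons.

1. One concentration bound, applied to two fixed matrices, yields every sampling estimate.
2. One scalar inequality replaces the separate curvature and gradient-norm analyses. It covers complete, random and noisy observations together.
3. That inequality retains a squared-gradient term, which cancels the drift of the optimal link. The recursions for the two blocks can then simply be added.

We also settle a point of localization. Chao et al. need every iterate to lie in a ball $\mathcal B(\epsilon)$. They infer this from $Z_0\in\mathcal B(\epsilon)$ and boundedness of the iterates, which does not suffice. Theorem 1(i) proves their result under their premise. Theorem 1(ii) assumes nothing about later iterates, at the price of a smaller initial radius and a larger $C$. Proposition 2 shows that (1) is false if only $Z_0\in\mathcal B(\epsilon)$ is assumed, so some such qualification is unavoidable.

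## 3. Model & Algorithm

The model, assumptions and algorithm are those of Chao et al. (2026).

### 3.1 The Data Generation Process

Let $X^*\in\mathbb R^{n\times T}$ have rank $r$. The data are

$$y_k=\phi^*(X^*_{i_kj_k})+u_k,\qquad k\in[M].$$

Under *complete observation*, each index pair occurs once. Under *random observation*, the pairs are independent and uniform on $[n]\times[T]$.

We equip $\mathbb R^M$ with $\langle v,w\rangle_M=\frac1M\sum_kv_kw_k$. Inside this inner product and its norm, an $n\times T$ matrix stands for the vector of its sampled entries.

### 3.2 Problem Setting

Let $X^*=U^*\Sigma V^{*\top}$ be a singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put

$$Z^*=\begin{bmatrix}U^*\\V^*\end{bmatrix}\Sigma^{1/2},\qquad\kappa=\frac{\sigma_1}{\sigma_r},\qquad\mu=(n+T)\frac{\|Z^*\|_{2,\infty}^2}{\|Z^*\|_F^2},\qquad\nu=\min\{n,T\},$$

where $\|\cdot\|_{2,\infty}$ is the largest row norm. Write $Z_U$ and $Z_V$ for the first $n$ and last $T$ rows of $Z$. With $Q=\operatorname{diag}(I_n,-I_T)$, define

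$$X(Z)=Z_UZ_V^\top,\qquad J_ZH=H_UZ_V^\top+Z_UH_V^\top,\qquad b(Z)=Z^\top QZ.$$

Thus $J_Z$ is the derivative of $X$ at $Z$.

**Equivalent Solution Set.** Let $\Phi=\Phi(Z)$ be a point of $\{Z^*O:O^\top O=I_r\}$ closest to $Z$ in Frobenius norm. Set $\Delta=Z-\Phi$ and $D=D(Z)=\|\Delta\|_F^2$. Then

$$X(\Phi)=X^*,\qquad b(\Phi)=0,\qquad 2\sigma_rI\preceq\Phi^\top\Phi\preceq2\sigma_1I.$$

Optimality of $O$ makes $\Phi^\top Z$ symmetric and positive semidefinite. We write $\mathcal B(c)=\{Z:D(Z)\le c\sigma_r\}$ and fix

$$\epsilon=\frac{\xi^2}{20\,\Xi^2},\qquad\bar D=\epsilon\sigma_r,$$

where $0<\xi\le\Xi$ are the slope bounds below.

**Link Function.** Let $\mathcal H$ be an RKHS with kernel $K$, on an interval containing $\mathcal I=[-\beta^2,\beta^2]$. The radius $\beta$ is given in Section 3.4. The admissible links form the closed convex set $\mathcal H_{\xi,\Xi}=\{\phi\in\mathcal H:\xi\le\phi'\le\Xi\}$.

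**Assumption 1.** $\phi^*\in\mathcal H_{\xi,\Xi}$, and $K(x,x)\le B_K$ for all $x$.

**Assumption 2.** On $\mathcal I$, the map $x\mapsto K(x,\cdot)\in\mathcal H$ is $L_K$-Lipschitz and has an $L_{K'}$-Lipschitz derivative.

Both are in force throughout. The original theorem uses the second through its Lipschitz constants. For $f\in\mathcal H$, the reproducing property gives, on $\mathcal I$,

$$|f|\le\sqrt{B_K}\|f\|_{\mathcal H},\qquad|f'|\le L_K\|f\|_{\mathcal H},\qquad\operatorname{Lip}(f')\le L_{K'}\|f\|_{\mathcal H}.\tag{2}$$

### 3.3 The Loss Function

For $\alpha>0$ and the original choice $\lambda=\xi^2/(2nT)$, the loss is

$$\tilde{\mathcal L}(\phi,Z)=\|\phi(X(Z))-y\|_M^2+\frac\lambda4\|b(Z)\|_F^2+\frac\alpha2\|\phi\|_{\mathcal H}^2,$$

with $\phi$ applied entrywise. Let $x_k=X(Z)_{i_kj_k}$ and $w_k=(\phi(x_k)-y_k)\phi'(x_k)$. Let $J_Z^\dagger$ be the adjoint of $J_Z$ for $\langle\cdot,\cdot\rangle_M$. Then

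$$\nabla_Z\tilde{\mathcal L}=2J_Z^\dagger w+\lambda QZ\,b(Z),\qquad\nabla_\phi\tilde{\mathcal L}=\frac2M\sum_k(\phi(x_k)-y_k)K(x_k,\cdot)+\alpha\phi.$$

### 3.4 Algorithm

The input is $\phi_0\in\mathcal H_{\xi,\Xi}$ and $Z_0\in\mathcal B(\epsilon)$. Set

$$\beta=\frac43\sqrt{\frac{\mu}{n+T}}\,\|Z_0\|_F,\qquad\mathcal C=\{Z:\|Z\|_{2,\infty}\le\beta\}.$$

After projecting $Z_0$ onto $\mathcal C$, the algorithm repeats

$$Z_{t+1}=\mathcal P_{\mathcal C}\big(Z_t-\zeta\nabla_Z\tilde{\mathcal L}(\phi_t,Z_t)\big),\qquad\phi_{t+1}=\mathcal P_{\mathcal H_{\xi,\Xi}}\big(\phi_t-\eta\nabla_\phi\tilde{\mathcal L}(\phi_t,Z_{t+1})\big).$$

**Initialization.** Since $\epsilon\le1/20$ and $2\sigma_r\le\|Z^*\|_F^2\le2r\sigma_1$, the input satisfies $\frac56\le\|Z_0\|_F/\|Z^*\|_F\le\frac76$. Using $\nu(n+T)\ge nT$, we get

$$\|Z^*\|_{2,\infty}\le\beta,\qquad\max_{Z\in\mathcal C}\|Z\|_F^2=(n+T)\beta^2\le5\mu r\sigma_1,\qquad\frac{\beta^2}{\nu}\le\frac{5\mu r\sigma_1}{nT}.\tag{3}$$

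In particular, every $\Phi(Z)$ lies in $\mathcal C$, so projecting onto $\mathcal C$ never increases $D$.

## 4. Theoretical Results

We treat noiseless data first and then add noise.

### 4.1 Noiseless Observation

Here $u=0$. Under random observation we require the sample size of Chao et al.,

$$M\ge c_0\,\frac{(\mu r\kappa)^2\min\{n,T\}}{\epsilon^2}\log\frac{n+T}{\delta},\tag{4}$$

where $c_0$ is a large absolute constant and $\delta\in(0,1)$. Define

$$\Lambda^2=\frac{15\mu r\sigma_1}{nT},\qquad m=\frac{\xi^2\sigma_r}{20nT}=\frac{\Xi^2\bar D}{nT},\qquad B=\frac\Xi\xi\max\{1,B_K\}.$$

The first lemma is the only place where the sampling scheme matters.

**Lemma 1.** *Under complete observation, and with probability at least $1-\delta$ under (4), all $Z\in\mathcal C$ and all $H$ satisfy*

$$\|J_ZH\|_M\le\Lambda\|H\|_F,\tag{5}$$

$$\Big|\,nT\|Y\|_M^2-\|Y\|_F^2\,\Big|\le\tfrac18\bar DD\qquad\text{for }Y=X(Z)-X^*\text{ and for }Y=X(\Delta).\tag{6}$$

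See Appendix A.1. From now on we work on this event. The next lemma holds on all of $\mathcal C$. To state it, put

$$\ell(Z)=\|\phi^*(X(Z))-\phi^*(X^*)\|_M^2+\frac\lambda4\|b(Z)\|_F^2,\qquad\Psi(Z)=mD\,\big(D/\bar D-1\big)_+.$$

Note that $\Psi$ vanishes on $\mathcal B(\epsilon)$.

**Lemma 2.** *Let $Z\in\mathcal C$, $\phi\in\mathcal H_{\xi,\Xi}$ and $g=\nabla_Z\tilde{\mathcal L}(\phi,Z)$. Then $\ell(Z)\ge2mD$, and*

$$\langle g,\Delta\rangle\ge mD+\frac{\|g\|_F^2}{16\,\Xi^2\Lambda^2}-B\|\phi-\phi^*\|_{\mathcal H}^2-\Psi(Z).\tag{7}$$

See Appendix A.2. Turning to the link, define

$$\phi^\sharp(Z)=\mathop{\arg\min}_{\phi\in\mathcal H_{\xi,\Xi}}\tilde{\mathcal L}(\phi,Z),\qquad F(Z)=\tilde{\mathcal L}(\phi^\sharp(Z),Z),\qquad\chi(Z)=\|\phi^\sharp(Z)-\phi^*\|_{\mathcal H}.$$

The minimizer exists and is unique by strong convexity. Chao et al. minimize over $\mathcal H$ in their main text and over $\mathcal H_{\xi,\Xi}$ in their proofs. The latter is the necessary reading: for large $\alpha$ the unconstrained minimizer is close to $0\notin\mathcal H_{\xi,\Xi}$, and the iterates cannot approach it.

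We use the following constants, written so that they also apply with noise:

$$R_0=2\Xi\beta^2+\max_k|u_k|,\qquad P=\sqrt{\|\phi^*\|_{\mathcal H}^2+2R_0^2/\alpha},\qquad R=R_0+2\sqrt{B_K}P,$$

$$L=2\Lambda\big(2\Xi+\Xi\sqrt{B_K}+RL_K\big),\qquad L_Z=L^2+2\Lambda^2RPL_{K'}+2R\Xi,$$

$$G=(4+2\sqrt{B_K})R_0+\alpha\|\phi^*\|_{\mathcal H}.$$

They satisfy $16\Xi^2\Lambda^2\le L^2\le L_Z$.

**Lemma 3.** *Let $Z,Z'\in\mathcal C$, $\phi\in\mathcal H_{\xi,\Xi}$ and $\psi=\phi^\sharp(Z)$. Then*

$$\begin{aligned}
\text{(a)}\quad&\|\nabla_\phi\tilde{\mathcal L}(\psi,Z')-\nabla_\phi\tilde{\mathcal L}(\psi,Z)\|_{\mathcal H}\le L\|Z'-Z\|_F,\\
\text{(b)}\quad&\|\nabla_Z\tilde{\mathcal L}(\phi,Z)-\nabla_Z\tilde{\mathcal L}(\psi,Z)\|_F\le L\|\phi-\psi\|_{\mathcal H},\\
\text{(c)}\quad&\|\nabla_Z\tilde{\mathcal L}(\psi,Z')-\nabla_Z\tilde{\mathcal L}(\psi,Z)\|_F\le L_Z\|Z'-Z\|_F.
\end{aligned}$$

See Appendix A.3.

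**Lyapunov-based Analysis.** Fix any weight $\gamma>0$ and set

$$E_t=\|\phi_t-\phi^\sharp(Z_t)\|_{\mathcal H}^2,\qquad D_t=D(Z_t),\qquad\mathcal V_t=E_t+\gamma D_t,\qquad s_t=\|Z_{t+1}-Z_t\|_F.$$

The step sizes are positive and satisfy

$$\eta\le\frac1{\alpha+2B_K},\qquad\zeta\le\min\Big\{\frac{\eta\alpha}{12B\gamma},\ \frac{\gamma\eta\alpha^3}{L^4},\ \frac1{L_Z}\Big\}.\tag{8}$$

**Lemma 4.** *Under (8), $\displaystyle E_{t+1}\le(1-\eta\alpha)E_t+\frac{L^2}{\eta\alpha^3}s_t^2$.*

**Proposition 1.** *Under (8), $D_t$ is bounded, $E_t\to0$ and $s_t\to0$. Moreover, $F(Z_t)\le F(Z_0)+\omega E_0$ for all $t$, where $\omega=2\zeta L^2/(\eta\alpha)$.*

See Appendices A.4 and A.5. We can now state the main result.

**Theorem 1.** *Let the observations be complete, or random with sample size (4). Assume (8), and put*

$$\rho=\max\{1-\eta\alpha/2,\ 1-2\zeta m\}\in(0,1).$$

*With probability at least $1-\delta$, the sequence $D_t$ is bounded, $E_t\to0$, and (1) holds for all $t\ge0$ in each of the following cases.*

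*(i) The iterates lie in $\mathcal B(\epsilon)$. Then $C=4\gamma\zeta B\le\eta\alpha/3$.*

*(ii) $Z_0\in\mathcal B\big(\epsilon^2/(16\kappa)\big)$, and $\zeta$ is small enough that $\omega E_0\le m\bar D/2$. The iterates may leave $\mathcal B(\epsilon)$, and $C=4\gamma\zeta B+2\gamma\zeta G^2/(m\bar D)$.*

Appendix A.6 contains the proof.

**Remark 1 (comparison with the original constants).** Write $L_{\phi,\alpha}=\sqrt{8B_K^2+2\alpha^2}$.

- *Link step.* Chao et al. take $\eta\le2\alpha/(L_{\phi,\alpha}(\alpha+L_{\phi,\alpha}))$, which implies our bound on $\eta$.
- *Factor step.* Their weight $\gamma$ has order $1/(\alpha\sqrt{nT})$. By (3), $\sqrt{nT}L$ and $L_Z$ are bounded independently of $n,T$. For this weight, (8) therefore holds when $\zeta\le c\min\{\eta\alpha^2\sqrt{nT},1\}$. As in their analysis, $c$ depends on the remaining parameters, including $\alpha$ through the norm bound $P$. At their largest $\eta$, this is their range $\zeta\in\mathcal O(\min\{\alpha^3\sqrt{nT}/(\alpha+L_{\phi,\alpha})^2,1\})$. The extra threshold in (ii) does not shrink with $n,T$.
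- *Rate and bias.* Their rate is $\max\{1-\frac{\eta\alpha L_{\phi,\alpha}}{8(\alpha+L_{\phi,\alpha})},1-\zeta m\}$, and their bias constant is $\frac{5\eta\alpha L_{\phi,\alpha}}{8(\alpha+L_{\phi,\alpha})}$. Both exceed the values in (i).

**The Role of Localization.** The next result is not used in the proof of Theorem 1. It shows that cases (i) and (ii) cannot be replaced by $Z_0\in\mathcal B(\epsilon)$ alone.

**Proposition 2.** *There is a noiseless, completely observed instance with $r=1$ and $Z_0\in\mathcal B(\epsilon)$ that has the following property. For every $\eta$ allowed by (8) and all sufficiently small $\zeta$, we have $\chi(Z_t)=0$ for all large $t$, while $\liminf_tD_t>0$. Hence (1) fails for every $\gamma>0$, $\rho\in(0,1)$ and $C<\infty$.*

The construction is in Appendix B.

### 4.2 Noisy Observation Setting

The same argument covers Theorem 4 of Chao et al., under the same localization.

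**Theorem 2.** *For any noise vector $u$, Theorem 1 holds with $\chi(Z_i)$ replaced by $\chi(Z_i)+\|u\|_M$. If the $u_k$ are independent, centered and $\sigma$-sub-Gaussian, then with probability at least $1-2\delta$, in either case (i) or (ii) and for all $t$,*

$$\mathcal V_t\le\rho^t\mathcal V_0+2C\sum_{i=0}^{t-1}\rho^{t-1-i}\chi^2(Z_i)+\frac{2C\sigma^2}{1-\rho}\Big(2+\frac{4\log(1/\delta)}M\Big).$$

See Appendix A.7. The constants now depend on $\max_k|u_k|$, just as the original ones depend on $\max_k|y_k|$.

## 5. Conclusion

The convergence theorem of Chao et al. (2026) reduces to adding two inequalities: a contraction for the link and a regularity inequality for the factors. Because the latter holds on the whole constraint set, it also handles trajectories that leave the local ball. We have not determined the largest initial radius for which (1) holds without a condition on the iterates. Like the original work, we assume a warm start and do not analyze how to compute one.

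## Appendix A. Proofs

We use one external result.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). *Let $A_k$ be independent, centered, symmetric $p\times p$ random matrices with $\|A_k\|_2\le c$ and $\|\sum_k\mathbb EA_k^2\|_2\le v$. Then, for $z>0$,*

$$\mathbb P\Big(\Big\|\sum_kA_k\Big\|_2\ge z\Big)\le2p\exp\Big(-\frac{z^2/2}{v+cz/3}\Big).$$

### A.1 Proof of Lemma 1

Let $\vartheta=\epsilon/(280\mu r\kappa)$ and $S=\frac1M\sum_ke_{i_k}e_{j_k}^\top-\frac1{nT}\mathbf 1\mathbf 1^\top$. With $\circ$ denoting the entrywise product,

$$\|Y\|_M^2-\frac{\|Y\|_F^2}{nT}=\langle S,Y\circ Y\rangle.$$

*Concentration.* Fix a matrix $W$ with at most $r$ columns and $n+T$ rows, each of norm at most $1$. For $H$ of the same shape,

$$(J_WH)_{ij}^2\le2\big(\|H_i\|^2+\|H_{n+j}\|^2\big),\qquad\text{so}\qquad\frac{\|J_WH\|_F^2}{nT}\le\frac2\nu\|H\|_F^2.\tag{9}$$

Write $(J_WH)_{i_kj_k}=a_k^\top\operatorname{vec}H$. Under random observation, (9) gives $\|a_k\|^2\le2$ and $\|\mathbb Ea_ka_k^\top\|_2\le2/\nu$. Apply Bernstein to $a_ka_k^\top-\mathbb Ea_ka_k^\top$ with $c=2$, $v=4M/\nu$ and $z=M\vartheta/\nu$. Except with probability $2(n+T)r\,e^{-M\vartheta^2/(10\nu)}$,

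$$|\langle S,J_WH\circ J_WH\rangle|\le\frac\vartheta\nu\|H\|_F^2\qquad\text{for all }H.\tag{10}$$

By (4), with probability at least $1-\delta$ this holds both for the all-ones column $W=\mathbf 1$ and for $W=Z^*/\|Z^*\|_{2,\infty}$. This event does not depend on $Z_0$. Under complete observation $S=0$, and (10) is trivial.

*Proof of (5).* Let $h$ be the vector of row norms of $H$. Then $|J_ZH|\le\beta J_{\mathbf 1}h$ entrywise. By (9), (10) and (3),

$$\|J_ZH\|_M^2\le\frac{3\beta^2}\nu\|H\|_F^2\le\Lambda^2\|H\|_F^2.$$

*Proof of (6).* For unit vectors $f\in\mathbb R^n$ and $f'\in\mathbb R^T$, we have $4f_if'_j=(f_i+f'_j)^2-(f_i-f'_j)^2$. So (10) with $W=\mathbf 1$ gives $\|S\|_2\le\vartheta/\nu$. Consequently, for $A\in\mathbb R^{n\times r}$ and $A'\in\mathbb R^{T\times r}$,

$$\begin{aligned}|\langle S,X(\Delta)\circ AA'^\top\rangle|&=\Big|\sum_{i,j}S_{ij}\langle\Delta_i\otimes A_i,\ \Delta_{n+j}\otimes A'_j\rangle\Big|\\&\le\|S\|_2\|\Delta_U\|_F\|\Delta_V\|_F\|A\|_{2,\infty}\|A'\|_{2,\infty}\le\frac{\vartheta D}{2\nu}\|A\|_{2,\infty}\|A'\|_{2,\infty}.\end{aligned}\tag{11}$$

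The entrywise square of $X(Z)-X^*=J_\Phi\Delta+X(\Delta)$ is

$$J_\Phi\Delta\circ J_\Phi\Delta\;+\;2X(\Delta)\circ J_\Phi\Delta\;+\;X(\Delta)\circ X(\Delta).$$

Pair each term with $S$. If $\Phi=Z^*O$, then $J_\Phi\Delta=J_{Z^*}(\Delta O^\top)$, so (10) bounds the first pairing in absolute value by $\beta^2\vartheta D/\nu$. The rows of $\Phi$ and $\Delta$ have norms at most $\beta$ and $2\beta$. Hence (11) bounds the other two by $4\beta^2\vartheta D/\nu$ and $2\beta^2\vartheta D/\nu$. By (3), $7\beta^2\vartheta/\nu\le\bar D/(8nT)$, which proves both cases of (6). ∎

### A.2 Proof of Lemma 2

Write $d=X(Z)-X^*$, $q=X(\Delta)$ and $b=b(Z)$.

*Growth.* Let $\bar Z=Z+\Phi$ and

$$N=ZZ^\top-\Phi\Phi^\top=\tfrac12(\bar Z\Delta^\top+\Delta\bar Z^\top).$$

Since $\Phi^\top Z$ is symmetric and positive semidefinite, $\bar Z^\top\Delta$ is symmetric and $\bar Z^\top\bar Z\succeq2\sigma_rI$. Therefore

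$$\|N\|_F^2=\tfrac12\|\bar Z\Delta^\top\|_F^2+\tfrac12\|\bar Z^\top\Delta\|_F^2\ge\sigma_rD.$$

The off-diagonal blocks of $N$ are $d$ and $d^\top$, and $b(\Phi)=0$. Thus

$$\|N\|_F^2-4\|d\|_F^2=\langle N,QNQ\rangle=\|b\|_F^2-2\|Z^\top Q\Phi\|_F^2\le\|b\|_F^2.$$

It follows that $\|d\|_F^2+\frac18\|b\|_F^2\ge\frac18\sigma_rD$. By (6),

$$\xi^2\|d\|_M^2+\frac\lambda4\|b\|_F^2\ge\frac{\xi^2(1-\epsilon)\sigma_r}{8nT}D\ge2mD.\tag{12}$$

Since $\phi^*$ has slope at least $\xi$, this gives $\ell(Z)\ge2mD$.

*Regularity.* Expanding the quadratic maps $X$ and $b$ at $\Phi=Z-\Delta$ gives $J_Z\Delta=d+q$ and $Z^\top Q\Delta+\Delta^\top QZ=b+b(\Delta)$. Hence

$$\langle g,\Delta\rangle=2\langle w,d+q\rangle_M+\frac\lambda2\langle b,b+b(\Delta)\rangle.$$

Consider one observation and drop its index. Its residual is $p=\phi(x)-y=\tau d+e$, where $\tau\in[\xi,\Xi]$ by the mean value theorem and $e=\phi(X^*_{ij})-y$. We have

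$$2p\tau d=p^2+\tau^2d^2-e^2,\qquad2p\tau q\ge-\tfrac12p^2-2\tau^2q^2.$$

Add these, multiply by $\phi'(x)/\tau$, and recall that $w=\phi'(x)p$. This yields the key inequality

$$2w(d+q)\ge\frac{w^2}{2\Xi^2}+\xi^2d^2-2\Xi^2q^2-\frac\Xi\xi e^2.\tag{13}$$

Since $\|b(\Delta)\|_F\le D$, we also have $\langle b,b+b(\Delta)\rangle\ge\frac34\|b\|_F^2-D^2$. Averaging (13) over the observations now gives

$$\begin{aligned}\langle g,\Delta\rangle\ge{}&\Big[\xi^2\|d\|_M^2+\frac\lambda4\|b\|_F^2\Big]+\Big[\frac{\|w\|_M^2}{2\Xi^2}+\frac\lambda8\|b\|_F^2\Big]\\&-\Big[2\Xi^2\|q\|_M^2+\frac\lambda2D^2\Big]-\frac\Xi\xi\|e\|_M^2.\end{aligned}$$

We bound the four terms in order.

1. The first bracket is at least $2mD$, by (12).
2. By (3), $\lambda\|Z\|_F^2\le\Xi^2\Lambda^2$. With (5), this gives $\|g\|_F^2\le8\Lambda^2\|w\|_M^2+2\lambda\Xi^2\Lambda^2\|b\|_F^2$. So the second bracket is at least $\|g\|_F^2/(16\Xi^2\Lambda^2)$.
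3. By (6) and $\|q\|_F\le D/2$, the third bracket is at most $\frac{\Xi^2}{nT}\big(\frac34D^2+\frac14\bar DD\big)\le mD+\Psi(Z)$.
4. By (2), $\frac\Xi\xi\|e\|_M^2\le B\|\phi-\phi^*\|_{\mathcal H}^2$.

Together these prove (7). ∎

### A.3 Proof of Lemma 3

On $\mathcal I$ we have $|\phi^*-y_k|\le R_0$. Thus $\tilde{\mathcal L}(\psi,Z)\le\tilde{\mathcal L}(\phi^*,Z)$ gives $\|\psi\|_{\mathcal H}\le P$, and then $|\psi-y_k|\le R$ on $\mathcal I$. Also $X(Z')-X(Z)=J_{(Z+Z')/2}(Z'-Z)$, so (5) gives

$$\|X(Z')-X(Z)\|_M\le\Lambda\|Z'-Z\|_F.$$

(a) The map $x\mapsto(\psi(x)-y_k)K(x,\cdot)$ is $(\Xi\sqrt{B_K}+RL_K)$-Lipschitz. Average over $k$ and use the last display.

(b) The two values of $w_k$ differ by $(\phi-\psi)\phi'+(\psi-y_k)(\phi-\psi)'$, evaluated at $x_k$. By (2), this is at most $(\Xi\sqrt{B_K}+RL_K)\|\phi-\psi\|_{\mathcal H}$ in absolute value. Now apply (5).

(c) The function $(\psi-y_k)\psi'$ is bounded by $R\Xi$ and is $(\Xi^2+RPL_{K'})$-Lipschitz. Moreover, $\|(J_{Z'}-J_Z)H\|_M\le\|Z'-Z\|_F\|H\|_F$. So $2J_Z^\dagger w$ is Lipschitz on $\mathcal C$ with constant $2\Lambda^2(\Xi^2+RPL_{K'})+2R\Xi$. The cubic term adds at most $3\lambda\max_{\mathcal C}\|Z\|_F^2\le3\Xi^2\Lambda^2$. The total is at most $L_Z$. ∎

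### A.4 Proof of Lemma 4

Put $a=\eta\alpha\in(0,1)$ and $\psi_t=\phi^\sharp(Z_t)$. The loss is quadratic in $\phi$, with Hessian between $\alpha I$ and $(\alpha+2B_K)I$. Hence the map

$$\Gamma_t(\phi)=\mathcal P_{\mathcal H_{\xi,\Xi}}\big(\phi-\eta\nabla_\phi\tilde{\mathcal L}(\phi,Z_t)\big)$$

is a $(1-a)$-contraction, and its fixed point is $\psi_t$. By Lemma 3(a),

$$\begin{aligned}\|\psi_{t+1}-\psi_t\|_{\mathcal H}&\le\|\Gamma_{t+1}\psi_{t+1}-\Gamma_{t+1}\psi_t\|_{\mathcal H}+\|\Gamma_{t+1}\psi_t-\Gamma_t\psi_t\|_{\mathcal H}\\&\le(1-a)\|\psi_{t+1}-\psi_t\|_{\mathcal H}+\eta Ls_t.\end{aligned}$$

Thus $\|\psi_{t+1}-\psi_t\|_{\mathcal H}\le Ls_t/\alpha$. Since $\phi_{t+1}=\Gamma_{t+1}\phi_t$,

$$\sqrt{E_{t+1}}\le(1-a)\sqrt{E_t}+a\cdot\frac{Ls_t}{a\alpha}.$$

Convexity of the square finishes the proof. ∎

### A.5 Proof of Proposition 1

The set $\mathcal C$ is bounded, so $D_t$ is bounded. Let $g_t=\nabla_Z\tilde{\mathcal L}(\phi_t,Z_t)$. The projection inequality gives $\langle g_t,Z_{t+1}-Z_t\rangle\le-s_t^2/\zeta$. By Lemma 3(b), Lemma 3(c) and $\zeta\le1/L_Z$,

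$$\begin{aligned}F(Z_{t+1})\le\tilde{\mathcal L}(\psi_t,Z_{t+1})&\le F(Z_t)-\frac{s_t^2}\zeta+L\sqrt{E_t}\,s_t+\frac{L_Z}2s_t^2\\&\le F(Z_t)-\frac{s_t^2}{4\zeta}+\zeta L^2E_t.\end{aligned}$$

Multiplying the first two bounds on $\zeta$ in (8) gives $\zeta^2\le\eta^2\alpha^4/(12L^4)$. Equivalently, $\omega L^2/(\eta\alpha^3)\le1/(6\zeta)$. Adding $\omega$ times Lemma 4 therefore yields

$$F(Z_{t+1})+\omega E_{t+1}\le F(Z_t)+\omega E_t-\zeta L^2E_t-\frac{s_t^2}{12\zeta}.$$

Summing over $t$ proves the bound on $F(Z_t)$. Since $F\ge0$, it also shows that $\sum_t(E_t+s_t^2)<\infty$. ∎

### A.6 Proof of Theorem 1

By Lemma 1 and Proposition 1, only (1) remains. Write $\chi_t=\chi(Z_t)$. Projection is nonexpansive, and both $Z_t$ and $\Phi(Z_t)$ lie in $\mathcal C$. Hence

$$D_{t+1}\le\|\Delta(Z_t)-\zeta g_t\|_F^2,\qquad s_t\le\zeta\|g_t\|_F.$$

Expand the square and apply (7). Using $16\Xi^2\Lambda^2\le L^2\le1/\zeta$ and $\|\phi_t-\phi^*\|_{\mathcal H}^2\le2E_t+2\chi_t^2$, we obtain

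$$D_{t+1}\le(1-2\zeta m)D_t-\frac{s_t^2}{\zeta L^2}+4\zeta B(E_t+\chi_t^2)+2\zeta\Psi(Z_t).$$

Multiply by $\gamma$ and add Lemma 4. By (8), the coefficient of $s_t^2$ is nonpositive and $4\gamma\zeta B\le\eta\alpha/3$. Thus

$$\mathcal V_{t+1}\le\rho\mathcal V_t+4\gamma\zeta B\chi_t^2+2\gamma\zeta\Psi(Z_t).\tag{14}$$

*Case (i).* Here $\Psi(Z_t)=0$, and iterating (14) gives (1).

*Case (ii).* Use the notation of A.2 at $Z=Z_0$. We have $D_0\le\bar D^2/(16\sigma_1)$ and $\|\bar Z\|_2\le2\sqrt{2\sigma_1}+\sqrt{D_0}\le3\sqrt{\sigma_1}$. So both $N$ and $b=\frac12(\bar Z^\top Q\Delta+\Delta^\top Q\bar Z)$ have squared Frobenius norm at most $9\sigma_1D_0$. Since $\|d\|_F^2\le\frac12\|N\|_F^2$, (6) gives

$$\ell(Z_0)\le\Xi^2\|d\|_M^2+\frac\lambda4\|b\|_F^2\le\frac{8\Xi^2\sigma_1}{nT}D_0\le\frac{m\bar D}2.$$

On $\mathcal C$ we have $\|\nabla_\phi\tilde{\mathcal L}(\phi^*,Z)\|_{\mathcal H}\le G$. Convexity in $\phi$ then gives

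$$F(Z)\le\tilde{\mathcal L}(\phi^*,Z)\le F(Z)+G\chi(Z).$$

The functions $\tilde{\mathcal L}(\phi^*,\cdot)$ and $\ell$ differ by a constant. So Lemma 2 and Proposition 1 imply

$$2mD_t\le\ell(Z_t)\le\ell(Z_0)+\omega E_0+G\chi_t\le m\bar D+G\chi_t.\tag{15}$$

If $D_t>\bar D$, this forces $mD_t\le G\chi_t$, and therefore

$$\Psi(Z_t)\le\frac{mD_t^2}{\bar D}\le\frac{G^2\chi_t^2}{m\bar D}.$$

Otherwise $\Psi(Z_t)=0$. Substituting in (14) and iterating gives (1). ∎

### A.7 Proof of Theorem 2

The assumption $u=0$ was used in two places.

- In item 4 of A.2, the bound becomes $B(\|\phi-\phi^*\|_{\mathcal H}+\|u\|_M)^2$.
- In (15), the difference $\tilde{\mathcal L}(\phi^*,Z)-\ell(Z)$ is now constant up to the term $-2\langle u,\phi^*(X(Z))-\phi^*(X^*)\rangle_M$. This term has absolute value at most $2R_0\|u\|_M$. The right side of (15) therefore gains at most $4R_0\|u\|_M\le G\|u\|_M$.

Both changes replace $\chi_t$ by $\chi_t+\|u\|_M$, which proves the first claim.

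For the second, let $z$ be an independent standard normal variable. Then

$$\mathbb Ee^{u_k^2/(4\sigma^2)}=\mathbb Ee^{u_kz/(\sqrt2\sigma)}\le\mathbb Ee^{z^2/4}=\sqrt2.$$

By independence and Markov's inequality, $\|u\|_M^2\le\sigma^2(2+4\log(1/\delta)/M)$ with probability at least $1-\delta$. Finally, use $(\chi+\|u\|_M)^2\le2\chi^2+2\|u\|_M^2$ and sum the geometric series. ∎

## Appendix B. Proof of Proposition 2

In this example, a small error in one coordinate keeps the link biased long enough to flip the sign of the other coordinate. The bias then disappears, but the wrong sign persists.

**Construction.** Take $h>0$ sufficiently small. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $h\to0$. Let

$$n=T=2,\qquad\xi=1,\qquad\Xi=h^{-3/2},\qquad\alpha=h^{7/4},$$

so that $h^2\ll\alpha\ll1/\Xi\ll h$. Repeating every row and column equally often gives larger examples and only rescales $\zeta$.

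Write $Z(p,q)=(p,q,p,q)^\top$. Take $Z^*=Z(1,-h)$ and $Z_0=Z(1+\frac1{7\Xi},-h)$. Then $D_0=2/(49\Xi^2)\le\epsilon\sigma_r$ and $4/3\le\beta\le\sqrt2$.

A *ramp* of height $c$ on an interval is a smooth nondecreasing function that equals $0$ to the left of the interval and $c$ to its right. We require its slope to be at most $\Xi-1$, with value $c/2$ and slope exactly $\Xi-1$ at the midpoint. A ramp exists whenever $c$ is less than $\Xi-1$ times the length of the interval. Choose four:

| Ramp | Interval | Height |
|---|---|---|
| $f_1$ | $[0,\ h^2/2]$ | $h$ |
| $f_2$ | $[0.2,\ 0.3]$ | $5h$ |
| $f_3$ | $[0.4,\ 0.5]$ | $h$ |
| $f_4$ | $[1,\ 1+1/(35\Xi)]$ | $1/100$ |

On $[-2,2]$, set

$$\phi^*=x+f_1+f_3+f_4,\qquad\phi_0=x-4h+f_2+f_3,\qquad f=\phi^*-\phi_0.$$

Let $\mathcal H$ have orthonormal basis $\{f,\ \phi_0+2f\}$. Its kernel is smooth, so Assumptions 1 and 2 hold. The pair of slopes of $(\phi_0,\phi^*)$ takes the values $(1,1)$, $(\Xi,\Xi)$ and $(1,\Xi)$. Hence $\mathcal H_{\xi,\Xi}$ is exactly the segment $\{\phi_0+\theta f:0\le\theta\le1\}$. On this segment, $\|\phi\|_{\mathcal H}^2=1+(2-\theta)^2$.

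**Dynamics.** By symmetry, the iterates keep the form $Z(p,q)$, and the balancing term vanishes. The residuals are

$$e_1=\phi(p^2)-\phi^*(1),\qquad e_2=\phi(pq)+h,\qquad e_3=\phi(q^2)-h^2-h.$$

Suppose $0.9\le p\le1.1$ and $|q|\le5h$. Then $e_2,e_3=O(h)$, and for small $\zeta$ no row is clipped. The factor step subtracts $\frac\zeta2(g_p,g_q)$ from $(p,q)$, where

$$g_p=e_1\phi'(p^2)p+e_2\phi'(pq)q,\qquad g_q=e_2\phi'(pq)p+e_3\phi'(q^2)q.$$

The link step is a projected gradient step for $\theta\in[0,1]$, with

$$\partial_\theta\tilde{\mathcal L}=\tfrac12e_1f(p^2)-\alpha(2-\theta)+O(h^2).\tag{16}$$

**Step 1: the sign of $q$ flips.** Consider a state with

$$\theta=0,\qquad-h\le q<h/2,\qquad\frac1{70\Xi}\le p-1\le\frac1{7\Xi}.$$

All three slopes equal $1$, and $e_1=p^2-1$, $e_2=pq-3h$. Hence $g_p=(2+o(1))(p-1)$ and $-6h\le g_q\le-2h$. One step raises $q$ by an amount in $[\zeta h,3\zeta h]$. It multiplies $p-1$ by a factor in $[1-1.1\zeta,1]$.

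At most $2/\zeta$ such steps bring $q$ to $h/2$. For small $\zeta$ we have $(1-1.1\zeta)^{2/\zeta}>1/10$, so the bounds on $p$ persist during these steps. They imply $e_1\ge1/(35\Xi)$ and $f(p^2)=1/100$. Thus (16) is positive, and $\theta$ stays at $0$. By induction, the iterates enter the rectangle

$$\mathcal R=[0.9,\,1.1]\times[h/2,\,5h].$$

**Step 2: the rectangle traps the iterates.** On $\mathcal R$, for every $\theta\in[0,1]$, we have $\phi'(pq)=1$ and $e_2=pq-3h+5\theta h$. We check the four sides.

- At $p=0.9$, we have $e_1=-0.19$, so $g_p<0$.
- At $p=1.1$, we have $e_1\ge0.21$, so $g_p>0$.
- At $q=5h$, we have $e_2\ge1.5h$ and $\phi'(q^2)=1$, so $g_q>0$.
- At $q=h/2$, we have $e_3\le-h/2$ and $\phi'(q^2)\ge\theta\Xi$, so $g_q\le-2h+6\theta h-\theta\Xi h^2/4<0$.

The update points strictly inward on every side. By compactness, the same signs hold in a strip along each side, uniformly in $\theta$. So $\mathcal R$ is invariant for all sufficiently small $\zeta$. In particular, $D_t\ge h^2$ for all large $t$.

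**Step 3: the bias vanishes.** Proposition 1 gives $s_t\to0$, so $g_p\to0$. Therefore $e_1=O(h^2)$ for all large $t$. Since $E_t\to0$, the same bound holds when $e_1$ is computed with $\phi^\sharp(Z_t)$.

At this minimizer, (16) is at most $O(h^2)-\alpha<0$, which forces $\theta=1$. Hence $\phi^\sharp(Z_t)=\phi^*$ and $\chi(Z_t)=0$ for all large $t$. The right side of (1) then tends to zero, while $\mathcal V_t\ge\gamma h^2$ for all large $t$. ∎
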